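# Optimal Fusion for Multi-view Clustering via Spectral Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for multi-view clustering merge their views either early, by weighting the kernels, or late, by aligning base partitions. We determine how much of the true partition the best possible fusion can recover. The result covers any fixed numbers of views and clusters, when the views carry independent isotropic noise with general spectra. We propose *Multi-view Clustering via Spectral Score Fusion* (MVC-SSF), which applies a matrix-valued function to the eigenvalues of each kernel and takes the near-null space of one fused operator. The alignment it guarantees is given by an explicit fixed-point equation. We then prove that no fusion rule can guarantee more, whatever its running time. The recovery threshold is sharp. For two clusters it reads $\sum_p\chi_p/(1+\chi_p)>1$, where $\chi_p$ is a chi-square divergence attached to view $p$. We also find the exact optimum of late fusion, and exhibit two views on which early and late fusion recover almost nothing while MVC-SSF recovers almost everything.

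**Keywords:** multiple kernel clustering · late fusion · spiked random matrices · free probability

## 1 Introduction

Multiple kernel clustering turns $m$ kernel matrices into one relaxed partition, which is then rounded to labels. Most methods belong to two families: i) *early fusion* takes the leading eigenvectors of a weighted sum of the kernels [2]; ii) *late fusion* extracts a base partition from each kernel and aligns the results. Wang, Liu and Zhu [1] argue that partitions are the better objects to fuse, because noise can spoil a kernel, and they support this with experiments. Their argument raises a basic question: what should each view contribute, and how good can the consensus be?

To our knowledge, existing theory leaves three gaps. i) Exact multi-view results treat classical noise models, such as Wigner and Wishart matrices [3, 4, 5]. They do not cover general noise spectra. ii) Results for general spectra concern a single matrix [6, 7, 8, 9]. iii) For general spectra, it is therefore unknown how far early and late fusion are from the best rule.

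In this paper, we close these gaps for views whose noise has no preferred direction. Each view has a *score* $A_p(x)$, a $k\times k$ matrix that records how little of the partition lies along its eigenvectors with eigenvalue $x$. We apply each score to its kernel, add the results, and subtract $m-1$ times the identity. Everything that can be recovered lies in the near-null space of this operator. The contributions are as follows.

1) We compute the alignment $Q$ attained by this rule (Theorem 1) and the sharp threshold for $Q\ne0$ (Theorem 3). When the views corroborate each other, a bounded number of eigenvectors suffices (Theorem 2), and $Q$ can be approached without knowing the scores (Corollary 1).

2) We prove that $Q$ is optimal. This holds for every model satisfying an entropy condition, including all additive models with polynomial trace-ensemble noise (Theorem 4). It holds in the minimax sense without that condition (Corollary 2).

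3) We compute the optimum of late fusion and characterize when it equals $Q$ (Theorem 5).

The signal need not be additive. Different views may see different cluster directions, and their scores need not commute.

## 2 Related Work

Table 1 lists the notation. Limits are in probability as $n\to\infty$, with $m,k$ fixed, and "w.h.p." means with probability tending to one. We write $M_n\preceq Q+o(1)$ if $M_n\preceq Q+\varepsilon I$ w.h.p. for every $\varepsilon>0$. The space $\mathbb R^{n\times k}=\mathbb R^n\otimes\mathbb R^k$ carries the Frobenius inner product and norm $|\cdot|$.

*Table 1: Main notation.*

| Notation | Meaning |
|---|---|
| $Z\in\mathbb R^{n\times k}$, $Z^\top Z=I$ | True partition matrix |
| $K_p$ | Kernel of view $p$ |
| $\mu_p,\ \nu_p$ | Limiting spectral measures of $K_p$, overall and along $Z$ |
| $A_p,\ S$ | Score of view $p$, fused operator |
| $\Gamma,\ Q$ | Optimal signal-to-noise matrix, optimal alignment |

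For centered kernels one works in $\mathbf 1^\perp$, and $k$ is the number of clusters minus one. Thus $k=1$ describes two clusters.

### 2.1 Early and late fusion

Multiple kernel $k$-means outputs the leading eigenvectors of a weighted sum of the $K_p$. The global late fusion method of [1] takes the leading eigenvectors $H_p$ of each $K_p$ and maximizes
$$\operatorname{Tr}\Big(F^\top\sum\nolimits_p\beta_pH_pW_p\Big)+\lambda\operatorname{Tr}(F^\top M)$$
over orthonormal $F$, orthogonal $W_p$ and nonnegative unit vectors $\beta$. Here $M$ comes from the average kernel.

We call any possibly randomized map from $(K_p)_p$ to a subspace $\mathcal V\subset\mathbb R^n$ a *fusion rule*. Its *width* is $\dim\mathcal V$. With $P_{\mathcal V}$ the orthogonal projection, its *alignment* is
$$\operatorname{Al}(\mathcal V)=Z^\top P_{\mathcal V}Z .$$
A rule is *equivariant* if conjugating all kernels by an orthogonal $O$ replaces $\mathcal V$ by $O\mathcal V$ in law. Both methods above are equivariant when signs and ties are resolved at random.

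### 2.2 Spiked models

For white noise, Baharav et al. [3] computed the performance of optimally weighted early and late fusion. They found that early fusion wins when the signal is fully shared. Yang, Sen and Lu [4] obtained sharp spectral thresholds for correlated spikes in Wigner noise. Du, Hu and Lepsveridze [5] gave optimal spectral algorithms for several two-view models.

For one matrix with orthogonally invariant noise, PCA was analyzed in [6], and the value of nonlinear eigenvalue preprocessing was shown in [7, 8].

### 2.3 Ideas used in this paper

In the additive rank-one model our score is the function $\phi$ of Dudeja, Liu and Ma [8]. Our fixed-point equation is a multi-view, matrix-valued relative of their state evolution. A similar reciprocal weight is optimal in phase retrieval [15]. The form of $S$ is that of Tresp's committee rule for Gaussian posteriors [11]. Lemma 2 is an orthogonal version of the conditional freeness theorem of Cébron and Gilliers [10]. The free product computations in the appendices are in the style of Lehner [12].

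## 3 Multi-view Clustering via Spectral Score Fusion

### 3.1 The formulation of MVC-SSF

We assume the following throughout.

**(A1) Isotropy.** Given $Z$, the symmetric matrices $K_p$ are independent. For orthogonal $O$, the law of $K_p$ given $OZ$ is the law of $OK_pO^\top$ given $Z$.

**(A2) Profiles.** The spectra lie in a compact interval $J$ w.h.p., and for continuous $f$,
$$n^{-1}\operatorname{Tr}f(K_p)\to\int f\,d\mu_p,\qquad Z^\top f(K_p)Z\to\int f\,d\nu_p .$$
Here $\nu_p$ is a positive semidefinite (PSD) $k\times k$ matrix measure of mass $I$. We call $(\mu_p,\nu_p)$ the *profile* of the view. We enlarge $J$ so that its endpoints carry no mass.

**(A3) Scores.** There is a bounded continuous PSD-valued function $A_p$ on $\mathbb R$ with
$$\nu_p(dx)\,A_p(x)=\mu_p(dx)\,I .\tag{1}$$

Write $\nu_p=L_p\mu_p+\nu_p^s$ with $\nu_p^s$ singular to $\mu_p$. The singular part describes informative outliers. Equation (1) says that $L_p=A_p^{-1}$ almost everywhere and that $\nu_p^sA_p=0$. Hence
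$$\int A_p^{-1}d\mu_p=I-\nu_p^s(J)\preceq I.\tag{2}$$

Let $R_p\subset\mathbb R^k$ be spanned by the ranges of $A_p(x)-I$ for $x\in\operatorname{supp}\mu_p$. These are the directions that view $p$ sees. By (2), $\nu_p^s$ vanishes on $R_p^\perp$. So (1) persists if we replace $A_p$ by $P_{R_p}A_pP_{R_p}+P_{R_p^\perp}$. We do so, and then $A_p(x)$ is the identity on $R_p^\perp$ for all $x$.

**Example 1.** Let $K=Z\Theta Z^\top+W$ with $\Theta$ symmetric. Let $W$ be independent of $Z$, orthogonally invariant and bounded w.h.p., with a Hölder continuous limiting spectral density. Put $g(z)=\int(z-x)^{-1}d\mu$. Then $Z^\top(z-K)^{-1}Z\to g(I-g\Theta)^{-1}$. Applying [8, Lemma 1] in an eigenbasis of $\Theta$ gives (A3) with
$$A(x)=I-2\operatorname{Re}g(x+i0)\,\Theta+|g(x+i0)|^2\,\Theta^2 .$$

If $K_p=\sum_j\lambda_ju_ju_j^\top$, define symmetric operators on $\mathbb R^{n\times k}$ by
$$\mathcal A_pY=\sum_ju_ju_j^\top\,Y\,A_p(\lambda_j),\qquad S=\sum_{p=1}^m\mathcal A_p-(m-1)\,\mathrm{Id}.\tag{3}$$
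The performance of $S$ is governed by the matrix functions
$$\gamma_p(s)=\Big(\int(A_p+s)^{-1}d\mu_p\Big)^{-1}-I-s$$
and, for $\delta\ge0$, by the system
$$s_p=\delta I+\sum_{q\ne p}\gamma_q(s_q),\qquad p=1,\dots,m.\tag{4}$$
A *subsolution* satisfies (4) with $\preceq$ in place of equality.

**Lemma 1.** *Let $s$ be symmetric, with $s\succeq0$ or $A_p+s\succ0$ on $J$. For $v\in\mathbb R^k$,*
$$v^\top\gamma_p(s)v=\min_{\int y\,d\mu_p=v}\Big\{e_p(y)+\int(y-v)^\top s\,(y-v)\,d\mu_p\Big\},\quad e_p(y)=\int y^\top A_py\,d\mu_p-|v|^2.\tag{5}$$
*The unique minimizer is the $y$ for which $(A_p+s)y$ is constant. We have $e_p(y)\ge0$, and equality forces $A_py=v$. System (4) has a greatest PSD solution. This solution dominates every PSD subsolution and is continuous at $\delta=0$.*

*Proof.* Let $M(x)\succ0$ have an integrable inverse, and put $c=(\int M^{-1})^{-1}v$. Expanding $\int(y-M^{-1}c)^\top M(y-M^{-1}c)\ge0$ gives
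$$\int y^\top My\ \ge\ v^\top\Big(\int M^{-1}\Big)^{-1}v,\tag{6}$$
with equality exactly when $My=c$. Taking $M=A_p+s$ proves (5). Taking $M=A_p$ and using (2) proves the claims about $e_p$.

By (5), $\gamma_p$ is PSD, monotone and bounded on the PSD cone. It is continuous there by dominated convergence. Iterating (4) from a large multiple of $I$ therefore decreases to a solution that dominates all subsolutions. These solutions decrease as $\delta\downarrow0$. Their limit solves (4) at $\delta=0$ and dominates its greatest solution, so the two are equal. ∎

From now on $(s_p)$ is the greatest solution at $\delta=0$, and
$$\boxed{\ \Gamma=\sum_{p=1}^m\gamma_p(s_p),\qquad Q=I-(I+\Gamma)^{-1}.\ }\tag{7}$$

### 3.2 The alignment of MVC-SSF

A product $f_1(K_{p_1})\cdots f_l(K_{p_l})$ with continuous $f_i$ and $l\ge1$ is *alternating* if consecutive indices differ. Its $i$-th factor is *centered* if $\int f_i\,d\mu_{p_i}=0$. Let $\tau_n=n^{-1}\operatorname{Tr}\otimes\,\mathrm{id}$ be the partial trace from operators on $\mathbb R^n\otimes\mathbb R^k$ to $k\times k$ matrices. The next two lemmas are proved in Appendices A and B.

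**Lemma 2.** *Let $a$ be an alternating product. If all its factors are centered, then $n^{-1}\operatorname{Tr}a\to0$. If all except possibly the first and last are centered, then $Z^\top aZ\to\int f_1d\nu_{p_1}\cdots\int f_ld\nu_{p_l}$.*

**Lemma 3.** *There is a PSD matrix measure $\omega$ of mass $I$ on a bounded subset of $(0,\infty)$ such that $\tau_n(h(S))\to\int h\,d\omega$ for continuous $h$, and $\int x^{-1}d\omega=(I+\Gamma)^{-1}$.*

An *expression* is a fixed polynomial in operators $f(K_p)\otimes B$ and $h(S)$, where $f,h$ are continuous and $B\in\mathbb R^{k\times k}$. The following identity drives both the algorithm and the converse.

**Lemma 4 (score identity).** *For every expression $w$,*
$$\langle wZ,SZ\rangle-n^{-1}\operatorname{Tr}w\to0 .$$

*Proof.* Approximate each $h$ by a polynomial and center the factors repeatedly. This reduces the claim to $w=a\otimes B$, where $a=I$ or $a$ is an alternating product of centered factors. Such products are closed under transposition. It therefore suffices to show that $Z^\top a\,(SZ)$ tends to $I$ in the first case and to $0$ in the second.

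By (1), $Z^\top f(K_q)\mathcal A_qZ\to(\int f\,d\mu_q)I$. Thus $Z^\top SZ\to mI-(m-1)I=I$.

In the second case let $\Psi=\lim Z^\top aZ$, and apply Lemma 2 to the scalar entries of $A_q$. For $q\ne p_l$, the entry is a new last factor, so $Z^\top a\,\mathcal A_qZ\to\Psi\int\nu_q(dx)A_q(x)=\Psi$. For $q=p_l$, it merges with $f_l$, and the limit contains the factor $\int f_l\,d\mu_q=0$. Hence $Z^\top a\,(SZ)\to(m-1)\Psi-(m-1)\Psi=0$. ∎

**Theorem 1.** *There are matrices $F\in\mathbb R^{n\times k}$ with*
$$SF\to0,\qquad Z^\top F\to Q,\qquad F^\top F\to Q.\tag{8}$$
*Let $\delta_n\to0$ slowly enough, and let $\mathcal V$ be spanned by the columns of the eigenvectors of $S$ with eigenvalues in $[-\delta_n,\delta_n]$. Then $\mathcal V$ has width $o(n)$ and $\operatorname{Al}(\mathcal V)\succeq Q-o(1)$.*

*Proof.* For $t>0$ put
$$h_t(x)=\frac{1-e^{-2tx}}{x}>0,\qquad r=h_{t/2}(S),\qquad F_t=e^{-tS}Z=Z-rSZ,$$
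where $h_t(0)=2t$. For an expression $w$,
$$\langle wF_t,F_t\rangle=\langle wZ,Z\rangle-\langle r(w+w^\top)Z,SZ\rangle+\langle rwrSZ,SZ\rangle .$$
Since $2r-r^2S=h_t(S)$, Lemma 4 gives
$$\langle wF_t,F_t\rangle+n^{-1}\operatorname{Tr}\big(w\,h_t(S)\big)-\langle wZ,Z\rangle\to0.\tag{9}$$

Let $Q_t=I-\int h_t\,d\omega$. By Lemma 3, $Q_t\downarrow Q$ as $t\to\infty$. Taking $w=I\otimes B$ in (9) gives $F_t^\top F_t\to Q_t$. Lemma 4 with $w=r(I\otimes B)$ gives $Z^\top F_t\to Q_{t/2}$. With $w=Se^{-2tS}$ it gives
$$|SF_t|^2\to\operatorname{Tr}\int xe^{-2tx}d\omega\le k/t .$$
Letting $t\to\infty$ slowly with $n$ proves (8).

Let $F'$ be the projection of $F$ onto the chosen eigenvectors. Then $|F-F'|\le|SF|/\delta_n\to0$, and the columns of $F'$ lie in $\mathcal V$. Expanding $(P_{\mathcal V}Z-F')^\top(P_{\mathcal V}Z-F')\succeq0$ gives
$$\operatorname{Al}(\mathcal V)\succeq Z^\top F'+F'^\top Z-F'^\top F',\tag{10}$$
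and the right side tends to $Q$. The width is $o(n)$ because $\omega(\{0\})=0$. ∎

### 3.3 Bounded width and the recovery threshold

We say that the views *corroborate* each other if

**(C)** for every $p$, $v^\top s_pv>0$ for all nonzero $v\in R_p$.

That is, the other views say something about every direction that view $p$ sees. For $k=1$, Lemma 1 shows that $\gamma_p(s)>0$ whenever $s>0$ and $\nu_p\ne\mu_p$. So for two clusters, (C) holds as soon as $Q>0$ and two views have $\nu_p\ne\mu_p$. The next lemma is proved in Appendix C.

**Lemma 5.** *Under (C) there is $c>0$ such that, w.h.p., at most $k^2$ eigenvalues of $S$ are below $c$.*

> **Algorithm 1: MVC-SSF**
>
> **Input:** kernels $K_p$ and scores $A_p$.
> 1. Diagonalize each $K_p$ and form $S$ by (3).
> 2. Compute the $k^2$ eigenvectors of $S$ with the smallest eigenvalues. Each is an $n\times k$ matrix.
>
> **Output:** the span $\mathcal V$ of their columns.

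**Theorem 2.** *Under (C), Algorithm 1 has width at most $k^3$ and $\operatorname{Al}(\mathcal V)\succeq Q-o(1)$. If $k=1$ and $Q>0$, it returns a single unit vector $u$, and $\langle u,Z\rangle^2\to Q$.*

*Proof.* By Lemma 5, the matrix $F$ in (8) is within $|SF|/c\to0$ of the span of these eigenvectors. Now apply (10). For $k=1$ we get $F=\alpha u+o(1)$, with $\alpha^2\to Q$ and $\alpha\langle u,Z\rangle\to Q$. ∎

If some $\nu_p^s\ne0$, then $\gamma_p(0)\neq0$ and so $Q\ne0$. The next theorem treats views that are useless on their own.

**Theorem 3.** *Suppose that $\nu_p^s=0$ and $L_p\in L^2(\mu_p)$ for all $p$. Define linear maps on symmetric matrices and on their $m$-tuples by*
$$\mathcal C_p(b)=\int(L_p-I)\,b\,(L_p-I)\,d\mu_p,\qquad(\mathcal Nb)_p=\sum_{q\ne p}\mathcal C_q(b_q).$$
*Then $Q\ne0$ if and only if the spectral radius $\rho$ of $\mathcal N$ exceeds $1$. For $k=1$ this condition is*
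$$\sum_{p=1}^m\frac{\chi_p}{1+\chi_p}>1,\qquad\chi_p=\int\Big(\frac{d\nu_p}{d\mu_p}-1\Big)^2d\mu_p .\tag{11}$$

*Proof.* Here $\gamma_p(0)=0$, so $Q\ne0$ exactly when $(s_p)\ne0$. The function $y=L_pv$ has mean $v$ and $e_p(y)=0$. Hence $\gamma_p(b)\preceq\mathcal C_p(b)$ for $b\succeq0$.

If equality holds at $v$, then $y$ is the minimizer in (5). Then $bL_pv$ is constant, so $b(L_p-I)v=0$ and $\mathcal C_p(b)v=0$. It follows that $\gamma_p(s_p)\preceq(1-c)\,\mathcal C_p(s_p)$ for some $c\in(0,1)$ and all $p$. A nonzero solution therefore satisfies $\mathcal Ns\succeq s/(1-c)$. Since $\mathcal N$ preserves the PSD order, $\rho>1$.

Conversely, let $\rho>1$. The Perron–Frobenius theorem for cones gives a PSD tuple $b\ne0$ with $\mathcal Nb=\rho b$. The resolvent identity and dominated convergence give $\gamma_p(tb_p)/t\to\mathcal C_p(b_p)$ as $t\downarrow0$. Both sides vanish on $\ker\mathcal C_p(b_p)$, so $\gamma_p(tb_p)\succeq t\,\mathcal C_p(b_p)/\rho$ for small $t$. Thus $tb$ is a nonzero subsolution.

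For $k=1$ and $\rho>0$, the equation $\mathcal Nb=\rho b$ reads $b_p=(\sum_q\chi_qb_q)/(\rho+\chi_p)$. It has a nonzero solution exactly when $\sum_p\chi_p/(\rho+\chi_p)=1$. This yields (11). ∎

### 3.4 Discussion and extensions

*Computational complexity.* Diagonalizing the kernels costs $O(mn^3)$. Each application of $S$ then costs $O(mn^2k)$. The method thus gives up the linear cost per iteration of [1].

*Unknown scores.* Fix a sequence of $m$-tuples of continuous PSD functions that is dense for locally uniform convergence. Let $\mathcal V_j$ be the sum of the outputs of Algorithm 1 for the first $j$ tuples. This rule uses only $k$ and the kernels.

**Corollary 1.** *Under (C), for every $\varepsilon>0$ and all large $j$, $\operatorname{Al}(\mathcal V_j)\succeq Q-\varepsilon I$ w.h.p. Hence $\mathcal V_{j_n}$ attains $Q$ for any $j_n\to\infty$.*

*Proof.* For $0<\eta<c/2$, some tuple gives an operator $S'$ with $\|S'-S\|\le\eta$ w.h.p. Its $(k^2+1)$-th eigenvalue is at least $c/2$, and $|S'F|\le\eta\sqrt k+o(1)$. So $F$ is within $2\eta\sqrt k/c+o(1)$ of the span of its $k^2$ lowest eigenvectors. Apply (10). ∎

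*Rounding.* Consider two equal clusters, so that $\sqrt nZ\in\{\pm1\}^n$. By (A1), the part of $u$ orthogonal to $Z$ has a uniformly random direction. In Theorem 2, the entries of $\sqrt n\,u$ are therefore asymptotically distributed as $\pm\sqrt Q+\sqrt{1-Q}\,\xi$ with $\xi$ standard normal. Up to swapping labels, their signs misclassify a fraction tending to $\mathbb P(\xi>\sqrt\Gamma)$.

## 4 Optimality Analysis of MVC-SSF

For an equivariant rule, the law of $\operatorname{Al}(\mathcal V)$ does not depend on $Z$. We may therefore draw $Z$ from the uniform measure $\sigma$ on orthonormal $n\times k$ matrices. Let $\pi_p(\cdot\mid K_p)$ be the posterior density of $Z$ with respect to $\sigma$, given view $p$ alone. The candidates with nearly the right profile form the open set
$$T_{p,\delta}(K)=\Big\{U:\ \sum_{j\ge1}2^{-j}\min\Big(1,\Big|U^\top K^jU-\int x^jd\nu_p\Big|\Big)<\delta\Big\}.$$

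We call view $p$ *diffuse* if $\pi_p$ exists and for every $\eta>0$ there is $\delta>0$ such that
$$\pi_p(Z\mid K_p)\;\sigma\big(T_{p,\delta}(K_p)\big)\le e^{\eta n}\quad\text{w.h.p.}\tag{12}$$
This says that, to exponential order, the view reveals nothing beyond its profile. Some condition of this kind is needed, since (A1)–(A3) allow extra information to be hidden in the far digits of the eigenvalues.

Example 1 is diffuse whenever $W$ has a density proportional to $e^{-n\operatorname{Tr}V(W)}$ with $V$ a polynomial. Indeed, $\operatorname{Tr}V(K-U\Theta U^\top)-\operatorname{Tr}V(K)$ is a fixed polynomial in the entries of the matrices $U^\top K^jU$. For small $\delta$ we thus have, w.h.p., $\pi(U\mid K)\ge e^{-\eta n}\pi(Z\mid K)$ on $T_\delta(K)$. Integrating over $U$ gives (12).

**Theorem 4.** *Let all views be diffuse and let $Z$ be uniform. Every fusion rule of width $o(n)$ satisfies*
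$$\operatorname{Al}(\mathcal V)\preceq Q+o(1).$$
*For equivariant rules, the same holds for every fixed $Z$.*

The proof moves the truth by a reversible Gaussian step built from $S$. The score identity shows that this step preserves every profile. We can then reverse the step and regard part of the truth as fresh noise.

*Proof.* Condition on the internal randomness of the rule. Fix $t,\varepsilon>0$, and let $C_t$ be a constant with $\|h_t(S)\|\le C_t$.

*Step 1: a second candidate.* Let $\Xi,\Xi'$ be independent standard Gaussian $n\times k$ matrices, and put
$$X=Z(\Xi^\top\Xi/n)^{1/2},\qquad Y=e^{-tS}X+n^{-1/2}h_t(S)^{1/2}\,\Xi'.$$
Then $X$ has density $\varphi(X)\propto e^{-n|X|^2/2}$, its polar factor $U(X)$ equals $Z$, and $X-Z\to0$.

Let $\kappa(X,Y)$ be the density of $Y$ given $X$ and the kernels. On an eigenvector of $S$ with eigenvalue $\lambda$,
$$\lambda x^2+\frac{(y-e^{-t\lambda}x)^2}{h_t(\lambda)}=\frac{x^2+y^2-2e^{-t\lambda}xy}{h_t(\lambda)},$$
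which is symmetric in $x$ and $y$. Hence
$$e^{-n\langle X,SX\rangle/2}\kappa(X,Y)=e^{-n\langle Y,SY\rangle/2}\kappa(Y,X).\tag{13}$$

Given $X$ and the kernels, $\langle wY,Y\rangle$ has variance $O(1/n)$ w.h.p., and its mean is controlled by (9). So for every expression $w$,
$$\langle wY,Y\rangle-\langle wZ,Z\rangle\to0.\tag{14}$$
In particular, $Y^\top Y\to I$, and $U(Y)\in T_{p,\delta}(K_p)$ w.h.p. for all $p$ and $\delta$. Also $\langle Y,SY\rangle-\langle X,SX\rangle\to0$.

*Step 2: reversal.* Put $\eta=\varepsilon^2/(16(m+1)C_t)$, and choose $\delta$ so that (12) holds for all $p$. Write $v_p(K)=\sigma(T_{p,\delta}(K))$. By (12)–(14), the following event $E$ holds w.h.p.:
$$U(Y)\in T_{p,\delta}(K_p)\ \text{ and }\ \pi_p(Z\mid K_p)\le\frac{e^{\eta n}}{v_p(K_p)}\ \text{ for all }p,\qquad\varphi(X)\kappa(X,Y)\le e^{\eta n}\varphi(Y)\kappa(Y,X).$$

Let $\mathbb P_p$ be the marginal law of $K_p$. By Bayes' rule and conditional independence, the joint law of the kernels, $X$ and $Y$ is
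$$\varphi(X)\kappa(X,Y)\,dX\,dY\prod_p\pi_p(U(X)\mid K_p)\,\mathbb P_p(dK_p).$$
On $E$, this is at most $e^{(m+1)\eta n}$ times
$$\varphi(Y)\kappa(Y,X)\,dX\,dY\prod_p\frac{\mathbf 1\{U(Y)\in T_{p,\delta}(K_p)\}}{v_p(K_p)}\,\mathbb P_p(dK_p),\tag{15}$$
where $0/0=0$.

The measure (15) has mass at most one. To see this, integrate out $X$ first. Since $\mathbb P_p$ is invariant under conjugation, the integral of the $p$-th factor over $K_p$ does not depend on $U(Y)$. It therefore equals its $\sigma$-average, which is at most one.

*Step 3: conclusion.* Let $E'$ be the event
$$\dim\mathcal V\le\frac{\varepsilon^2n}{4kC_t},\qquad\big|P_{\mathcal V}(X-e^{-tS}Y)\big|>\varepsilon .$$
Under (15), given $Y$ and the kernels, $X-e^{-tS}Y$ is a centered Gaussian with covariance at most $C_t/n$. Under the dimension bound, its projection has mean norm at most $\varepsilon/2$. Gaussian concentration bounds the mass of $E'$ by $e^{-n\varepsilon^2/(8C_t)}$. Hence
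$$\mathbb P(E\cap E')\le e^{-n\varepsilon^2/(16C_t)}\to0 .$$

As $\varepsilon$ was arbitrary, $P_{\mathcal V}Z-P_{\mathcal V}e^{-tS}Y\to0$. Consequently
$$\operatorname{Al}(\mathcal V)\preceq(e^{-tS}Y)^\top(e^{-tS}Y)+o(1).$$
By (14) with $w=e^{-tS}(I\otimes B)e^{-tS}$, the right side has the same limit as $F_t^\top F_t$, namely $Q_t$. Let $t\to\infty$. ∎

**Corollary 2.** *For any model satisfying (A1)–(A3) there is, along a subsequence of $n$, a model with the same profiles and diffuse views. Hence no rule of width $o(n)$ can guarantee more than $Q$, in any direction, over all $Z$ and all models with these profiles.*

*Proof.* Apply Step 1 to view $p$ alone, with $t=1$. That step does not use diffuseness. Since $h_1(S)$ is bounded below, $\kappa(X,Y)\le e^{Cn}\varphi(Y)$ when $|Y|^2\le2k$. Hence $\sigma(T_{p,\delta}(K_p))\ge e^{-Cn}/2$ w.h.p., with $C$ independent of $\delta$.

Choose realizations $K^0_n$ with spectra in $J$ and limiting distribution $\mu_p$ that eventually satisfy this bound for each $\delta$. Put $a_n(j)=-n^{-1}\log\sigma(T_{p,1/j}(K_n^0))$. Along a subsequence, common to all views, $a_n(j)\to a(j)$ for every $j$. The numbers $a(j)$ increase to some $a\le C$. Choose $j_n\to\infty$ so slowly that $a_n(j_n)\to a$.

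Let $K$ be a Haar conjugate of $K_n^0$, and let $Z$ be uniform on $T_{p,1/j_n}(K)$. The law of $K$ given $Z$ defines an isotropic view with profile $(\mu_p,\nu_p)$. For $\delta=1/j$, the left side of (12) is $e^{n(a-a(j)+o(1))}$, so this view is diffuse. Now apply Theorem 4. ∎

## 5 Comparison with Early and Late Fusion

The comparisons in this section are analytic.

### 5.1 The optimum of late fusion

In a *late* rule, each view independently and equivariantly computes a subspace $\mathcal H_p$ of width $o(n)$ from $K_p$ alone. The output is any subspace of $\sum_p\mathcal H_p$. This includes the global method of [1] with $\lambda=0$.

**Theorem 5.** *Let the views be diffuse, and put $\Gamma_0=\sum_p\gamma_p(0)$. The optimal limiting alignment of late rules is*
$$Q_{\rm late}=I-(I+\Gamma_0)^{-1}.$$
*Under (C), $Q_{\rm late}=Q$ if and only if each $A_p$ is constant on the support of $\mu_p$.*

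*Proof.* Write $y^\perp=(I-ZZ^\top)y$. For $\gamma\succ0$, the bound $\operatorname{Al}(\mathcal H)\preceq I-(I+\gamma)^{-1}$ is equivalent to
$$|y^\perp|^2\ge(Z^\top y)^\top\gamma^{-1}(Z^\top y)\quad\text{for all }y\in\mathcal H .$$
By Theorem 4 with $m=1$, this holds w.h.p. for $\mathcal H_p$ and $\gamma=\gamma_p(0)+\eta I$, for any $\eta>0$.

The spaces $(I-ZZ^\top)\mathcal H_p$ are independent, uniformly oriented and of dimension $o(n)$. They are therefore asymptotically orthogonal. Let $y=\sum_py_p$ with $y_p\in\mathcal H_p$, and put $x_p=Z^\top y_p$ and $x=\sum_p x_p$. By Cauchy–Schwarz,
$$(1+o(1))|y^\perp|^2\ge\sum_px_p^\top(\gamma_p(0)+\eta I)^{-1}x_p\ge x^\top(\Gamma_0+m\eta I)^{-1}x .$$
This proves the upper bound.

For attainment, apply Theorem 1 to each view alone, obtaining $\mathcal H_p$ and $F_p$. Put $F=\sum_pF_p(I+\gamma_p(0))(I+\Gamma_0)^{-1}$. The same orthogonality gives $Z^\top F\to Q_{\rm late}$ and $F^\top F\to Q_{\rm late}$, so (10) applies.

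Finally, $Q=Q_{\rm late}$ means that $\gamma_p(s_p)=\gamma_p(0)$ for all $p$. This holds if each $A_p$ is constant. Conversely, it forces the minimizer $y$ in (5) at $s_p$ to satisfy $s_p(y-v)=0$. Then $A_py$ is constant, and since $y-A_py\in R_p$, we get $y-v\in R_p$. Condition (C) gives $y=v$. Thus $A_pv$ is constant for every $v$. ∎

For rank-one signals in white noise, $Q_{\rm late}$ is the formula found in [3] for optimally weighted late fusion. Theorem 5 shows that, under (C), late fusion is strictly suboptimal whenever some part of a view's bulk spectrum is more informative than another.

### 5.2 Three examples

Let $k=1$, and let $m\ge2$ views share one profile.

*Wigner noise.* Take Example 1 with semicircular noise and $1/m<\theta^2<1$. Then $A(x)=1+\theta^2-\theta x$ on the support of $\mu$, and we may use this formula on a neighborhood of the support. Algorithm 1 is then early fusion. Here $\gamma(s)=\theta^2(1-\int(A+s)^{-1}d\mu)$, so $Q=1-1/(m\theta^2)$ and $Q_{\rm late}=0$.

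*Structured noise.* For $0<\varepsilon\le1/6$, write $\delta_x$ for a point mass, and pair
$$\mu=\tfrac{1-\varepsilon}2(\delta_1+\delta_3)+\varepsilon\delta_2$$
with one of
$$\nu^a=\tfrac\varepsilon2(\delta_1+\delta_3)+(1-\varepsilon)\delta_2,\qquad\nu^b=\tfrac{5\varepsilon}8\delta_1+(1-\varepsilon)\delta_2+\tfrac\varepsilon8\delta_3+\tfrac\varepsilon4\delta_4 .$$
Both profiles arise by rotating suitable fixed PSD matrices at random about $Z$, and both satisfy (A3).

For unit weights $\beta$, put $K_\beta=\sum_p\beta_p(K_p-2I)$. Both choices of $\nu$ have mean $2$. Lemma 2 therefore gives $|K_\beta Z|^2\to\int(x-2)^2d\nu\le7\varepsilon/4$. The limiting spectral law of $K_\beta$ is a free convolution of symmetric laws, so it is symmetric with variance $1-\varepsilon$. Its leading $o(n)$ eigenvalues are thus at least $\sqrt{1-\varepsilon}-o(1)$. A finite net makes both statements uniform in $\beta$. So early fusion has alignment at most $7\varepsilon/(4-4\varepsilon)+o(1)\le3\varepsilon$, even with data-dependent weights.

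For $\nu^a$ we have $\gamma(0)=0$ and $\int(A+s)^{-1}d\mu\le\varepsilon+\varepsilon/s$. At $s=1/(6\varepsilon)\ge1$ this gives $\gamma(s)\ge2s-1\ge s$. Hence $s$ is a subsolution and $\Gamma\ge1/(3\varepsilon)$. For $\nu^b$ we have $\gamma(0)\ge\varepsilon/4$.

*Table 2: Best limiting alignment of each family.*

| Profile | Early fusion | Late fusion | MVC-SSF |
|---|---|---|---|
| Wigner | $1-1/(m\theta^2)$ | $0$ | $1-1/(m\theta^2)$ |
| $(\mu,\nu^b)$ | $\le3\varepsilon$ | $\ge1-4/(m\varepsilon)$ | $\ge1-4/(m\varepsilon)$ |
| $(\mu,\nu^a)$ | $\le3\varepsilon$ | $0$ | $\ge1-3\varepsilon$ |

The second row supports the intuition of [1]: with structured noise, late fusion can beat every kernel weighting, even for a fully shared signal. The third row shows that both families can fail with only two views while the partition is almost fully recoverable.

## 6 Conclusion

For isotropic views with general spectra, we have found an optimal fusion rule, its exact alignment and its recovery threshold. Early fusion is the case of affine scores, and late fusion suffices when the scores are constant on the bulk.

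The optimality concerns the relaxed partition. Non-equivariant methods that exploit a known discrete prior during fusion may do better under that prior. For $k>1$ our guarantee uses up to $k^3$ columns. Extending the results to kernels that are not exactly isotropic remains open.

## Appendix A: Proof of Lemma 2

We use two consequences of the orthogonal Weingarten calculus [13]. Let $O_1,\dots,O_m$ be independent Haar matrices in $O(N)$.

First, bounded families with limiting distributions, conjugated by different $O_p$, are asymptotically free in probability.

Second, for deterministic symmetric $C_i$,
$$\mathbb E\operatorname{Tr}\prod_iO_{p_i}C_iO_{p_i}^\top=N\,\phi\Big(\prod_iC_i\Big)+\mathcal R.\tag{16}$$
Here $\phi$ is the free product of the normalized traces on the $m$ families. The remainder $\mathcal R$ has boundedly many terms. Each is a bounded coefficient times a product of normalized traces of words, in which every $C_i$ occurs exactly once.

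Let $N=n-k$, and let $Z_\perp$ complete $Z$ to an orthonormal basis. By (A1) we may conjugate $K_p$ by $ZZ^\top+Z_\perp O_pZ_\perp^\top$ and condition on the original kernels. Put $C_i=Z_\perp^\top f_i(K_{p_i})Z_\perp$. Compression changes a product by a matrix of bounded rank and norm, so asymptotic freeness gives the first claim.

For the second claim, insert $I=ZZ^\top+Z_\perp Z_\perp^\top$ between consecutive factors. The term that uses only $ZZ^\top$ has the stated limit. Every other term has a factor whose entries take the form
$$\xi=x^\top O_{p_i}^\top\,B\,O_{p_j}y,\qquad B=\prod_{i<h<j}O_{p_h}C_hO_{p_h}^\top,$$
with $i<j$ and bounded vectors $x,y$. We may center these $C_h$ exactly, at a cost of $o(1)$.

Now $\xi^2=\operatorname{Tr}(\alpha B\beta B^\top)$, where $\alpha$ and $\beta$ are the conjugates of $xx^\top$ and $yy^\top$. Center $\alpha$ and $\beta$. Freeness and traciality give
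$$\phi(\alpha B\beta B^\top)=\phi(\alpha)\phi(\beta)\phi(BB^\top)=O(N^{-2}).$$
Each term of $\mathcal R$ contains the normalized trace of a bounded matrix of rank at most one, so $\mathcal R=O(1/N)$. By (16), $\mathbb E\xi^2=O(1/N)$. ∎

## Appendix B: Proof of Lemma 3

Let $L_0^2(\mu)$ denote the mean-zero functions, and form the free product space
$$\mathcal F=\mathbb R\Omega\oplus\bigoplus_{l\ge1}\ \bigoplus_{p_1\ne p_2,\dots,p_{l-1}\ne p_l}L_0^2(\mu_{p_1})\otimes\cdots\otimes L_0^2(\mu_{p_l}).$$
Let $\Pi_p$ project onto the summands with $p_1=p$. Then $\mathcal F\cong L^2(\mu_p)\otimes\ker\Pi_p$. A bounded matrix function $M$ of view $p$ acts on $\mathcal F\otimes\mathbb R^k$ by multiplication in the first factor. Applying (6) along an orthonormal basis of $\ker\Pi_p$ gives, for $M$ as in (6),
$$M\succeq(I-\Pi_p)\otimes\Big(\int M^{-1}d\mu_p\Big)^{-1}.\tag{17}$$

Put $S_\infty=\sum_pA_p-(m-1)$ on this space. By Lemma 2 and polynomial approximation, $\tau_n(h(S))\to\int h\,d\omega$, where $\omega$ is the spectral measure of $S_\infty$ compressed to $\Omega\otimes\mathbb R^k$. By (2) and (17), $S_\infty\succeq I-\sum_p\Pi_p\succeq0$.

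Fix $\delta>0$. In this appendix, let $(s_p)$ be the greatest solution of (4) for this $\delta$. Put $G=((1+\delta)I+\sum_p\gamma_p(s_p))^{-1}$. Then
$$\int(A_p+s_p)^{-1}d\mu_p=G,\qquad S_\infty+\delta=\sum_p(A_p+s_p)-(m-1)G^{-1}.$$
The functions $D_p=(A_p+s_p)^{-1}G^{-1}-I$ are bounded and have mean zero. For $v\in\mathbb R^k$, define
$$\zeta=\sum_{l\ge0}\ \sum_{p_1\ne p_2,\dots,p_{l-1}\ne p_l}D_{p_1}\cdots D_{p_l}(\Omega\otimes Gv).$$

The terms are orthogonal. With $\mathcal D_p(b)=\int D_p^\top bD_p\,d\mu_p$, their squared norms are $v^\top G\,\mathcal D_{p_l}\!\circ\cdots\circ\mathcal D_{p_1}(I)\,Gv$. The minimizer in (5) is $y=v+D_pv$, so $\mathcal D_p(s_p)\preceq\gamma_p(s_p)$. Hence, for some $c>0$,
$$\sum_{q\ne p}\mathcal D_q(s_q)\preceq s_p-\delta I\preceq(1-c)s_p .$$
Since $I\preceq s_p/\delta$, the total squared norm at level $l$ decays geometrically. So the series converges.

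Let $\zeta_p=\Pi_p\zeta$. Then $\zeta_p=D_p(\zeta-\zeta_p)$, which rearranges to $(A_p+s_p)\zeta=G^{-1}(\zeta-\zeta_p)$. Summing over $p$ gives
$$(S_\infty+\delta)\zeta=G^{-1}\Big(\zeta-\sum_p\zeta_p\Big)=\Omega\otimes v .$$
Therefore $\int(x+\delta)^{-1}d\omega=G$. As $\delta\downarrow0$, Lemma 1 gives $G\to(I+\Gamma)^{-1}$. Monotone convergence yields $\omega(\{0\})=0$ and the stated formula. ∎

## Appendix C: Proof of Lemma 5

*Step 1: a strict subsolution.* Since $\ker A_p(x)\subset R_p$, condition (C) gives $A_p+s_p/2\succ0$ on $J$. For $v\in R_p^\perp$ we have $(A_p+s)v=(I+s)v$. Hence $\gamma_p(s)v=0$ for every $s$ allowed in Lemma 1.

Let $0\ne v\in R_p$, and let $y$ minimize (5) at $s_p/2$. Using $y$ as a competitor at $s_p$ gives
$$v^\top\big(\gamma_p(s_p/2)-\tfrac12\gamma_p(s_p)\big)v\ge\tfrac12e_p(y).$$
Suppose that $e_p(y)=0$. Then $A_py=v$, so $y-v=(I-A_p)y\in R_p$. Also $s_py$ is constant, so $s_p(y-v)=0$. By (C), $y=v$. Then $A_pv=v$ on the support of $\mu_p$, which puts $v$ in $R_p^\perp$. This is a contradiction, so $e_p(y)>0$.

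Put $s_p'=s_p/2-\varepsilon I$ with $\varepsilon\in(0,1)$ small. By continuity, $A_p+s_p'\succeq2bI$ on $J$ for some $b>0$, and $\gamma_p(s_p')\succeq\frac12\gamma_p(s_p)\succeq0$. Hence
$$\sum_{q\ne p}\gamma_q(s_q')-s_p'\succeq\varepsilon I.\tag{18}$$

*Step 2: comparison with Gaussian matrices.* Fix $0<\eta<\min(b,1/2)$. Cut $J$ into finitely many intervals $J_i$ whose endpoints have no $\mu_p$-mass. Make them so short that there are constant matrices $B_{pi}$ with
$$bI\preceq B_{pi}\preceq A_p(x)+s_p'\preceq B_{pi}+\eta I\qquad(x\in J_i).$$
The spectral subspace of $K_p$ for $J_i$ meets $Z^\perp$ in a space $E_{pi}$ of dimension $(\mu_p(J_i)+o(1))n$.

For the $i$ with $\mu_p(J_i)>0$, choose disjoint intervals $J_i'\subset[-2,2]$ of semicircle mass $(1-\eta)\mu_p(J_i)$. Choose continuous $\psi_i$ with values in $[0,1]$, supported in $J_i'$ and equal to $1$ on a set of semicircle mass $(1-2\eta)\mu_p(J_i)$. Put
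$$M_p(x)=bI+\sum_i\psi_i(x)(B_{pi}-bI).$$

For each $p$, draw the eigenvalues of an independent GOE matrix on $Z^\perp$. Assign eigenvectors so that those with eigenvalues in $J_i'$ lie in $E_{pi}$, which is possible w.h.p. Then rotate this matrix and $K_p$ by a common Haar rotation of $Z^\perp$, independently for each $p$. This leaves the law of the kernels unchanged and produces independent GOE matrices $X_p$. As quadratic forms on $Z^\perp\otimes\mathbb R^k$, w.h.p.,
$$S\succeq\sum_pM_p(X_p)-I\otimes\Big(\sum_ps_p'+(m-1)I\Big).\tag{19}$$

*Step 3: the limit.* The norm of any polynomial in independent GOE matrices converges almost surely to its norm in free semicircular variables [14]. The same then holds with matrix coefficients [16], and for continuous functions by uniform approximation. So the smallest eigenvalue of the right side of (19) converges to the bottom of the spectrum of its free counterpart. That operator acts on the space of Appendix B, with every $\mu_p$ replaced by the semicircle law.

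As $\eta\to0$, the semicircle average of $M_p^{-1}$ tends to $\int(A_p+s_p')^{-1}d\mu_p$. By (17), up to an error that vanishes with $\eta$, the free operator dominates
$$\sum_p(I-\Pi_p)\otimes\big(I+s_p'+\gamma_p(s_p')\big)-I\otimes\Big(\sum_ps_p'+(m-1)I\Big).$$
On $\Omega\otimes\mathbb R^k$ this equals $I+\sum_p\gamma_p(s_p')\succeq I$. On the range of $\Pi_p$ it equals the left side of (18).

For small $\eta$ we conclude that $S\succeq\varepsilon/2$ on $Z^\perp\otimes\mathbb R^k$ w.h.p. This subspace has codimension $k^2$, and the Courant–Fischer theorem finishes the proof. ∎
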